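# Concurrent Shufflers Can Replace Any Trusted Curator Against a Malicious Minority

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a constant number of concurrent shufflers can replace the trusted curator of *any* private algorithm under continual observation, at the price of a delay in its reports. Each user speaks once, there is no setup, and security is information-theoretic.

The guarantee holds if, in every epoch of $N$ consecutive users, fewer than half collude with the server and send arbitrary messages within their quotas. These users learn only the reports. They cannot suppress a report or an honest record, and they can do no more than choose their own records and the order of records within an epoch. We prove that the threshold of one half is optimal for any number of shufflers. For any constant fraction below one third, our protocol runs in polynomial time for all polynomial-size curators.

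## 1. Introduction

The accuracy of a differentially private algorithm (Dwork et al., 2006) depends on whom its users trust. A curator who sees the raw data is much more accurate than a protocol in which users randomize their own data. The shuffle model (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) aims for the curator's accuracy while trusting only a device that permutes messages.

Under continual observation (Dwork et al., 2010; Chan et al., 2011), users arrive one at a time and the server keeps publishing reports. For this setting, Tenenbaum et al. (2023) introduced the *concurrent shuffle* model, in which $k$ shufflers process overlapping batches. They matched the curator for summation, up to logarithmic factors, with $\log n$ shufflers, and asked what other problems the model can solve.

A curator offers more than accurate sums. It can run any algorithm, it keeps secrets from colluding users, and it limits a dishonest user to lying about one record. The general results for the shuffle model offer only parts of this. Bitansky et al. (2025) compute any function in one round, provided that the users are honest. Halevi et al. (2023) and Bitansky and Freizeit (2024) tolerate collusion using obfuscation, but the coalition learns the output on *every* choice of its inputs. Beimel et al. (2020) avoid this leakage for a passive minority, but their users must return for a second round. Moreover, protocols that use the shuffler to add secret shares let a single dishonest message randomize the sum.

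We ask whether concurrent shufflers can provide all of a curator's guarantees to users who speak once.

### 1.1 Our contributions

• **Emulating any curator:** With a constant number of shufflers, we emulate every curator against an unbounded adversary that actively controls a minority of each epoch (Theorem 3.2). Output delivery is guaranteed. To our knowledge, no such result was known for users who speak once without setup, even under cryptographic assumptions.

• **Efficiency:** When the corrupted fraction is a constant below $1/3$, the cost per user is polynomial in the size of the curator's update circuit and in the logarithm of the horizon. The depth of the circuit affects only the delay.

• **A matching lower bound:** If half of each epoch may be corrupted, no number of shufflers suffices (Theorem 4.1).

• **A new use of shuffling:** Our main tool is an *escrow*. A user leaves secrets in an open shuffler, and later users decide which of them are disclosed, by burying the others under random messages. Corrupted users can bury secrets too. We encode the secrets so that burying even one more of them takes almost as many messages as all the honest users send together.

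We use the model of Tenenbaum et al. with two changes. First, a user's encoder may depend on its arrival time and on everything released so far, and may use the same coins for different shufflers. Their $\tilde\Omega(n^{1/(2k+1)})$ lower bound for summation assumes independent coins, so it does not apply here for $k\ge2$. Second, a shuffler accepts no more messages from a user than an honest user in that position would send. Without such a quota, one user could pose as arbitrarily many.

This is a feasibility result, and the polynomials are large. For corrupted fractions between $1/3$ and $1/2$ we prove security but give no efficiency bound. All proofs appear in the Appendix.

### 1.2 Further related work

Balcer et al. (2021) formalized shuffle privacy under collusion, and Cheu and Ullman (2021) proved exponential gaps between one-round robust protocols and the curator. Manipulation by dishonest users was studied by Cheu et al. (2021) in the local model, and by Asi et al. (2024) for shuffled mean estimation. Murakami et al. (2026) address collusion by giving the shuffler more capabilities.

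Secure computation with parties who speak once is known when they have private channels to future parties (Gentry et al., 2021; David et al., 2023). Our users have no such channels, and no keys.

We build on several known ideas. Key agreement from anonymity is due to Alpern and Schneider (1983), and was developed by Ishai et al. (2006). Hiding a message in noise comes from wiretap coding and cooperative jamming (Wyner, 1975; Tekin and Yener, 2008). Letting a garbled circuit speak for a party follows Garg and Srinivasan (2018) and Benhamouda and Lin (2018), and our masked gate tables are those of Damgård et al. (2017). Our doubling recursion follows the future messaging of David et al. (2023), combined with packed sharing (Franklin and Yung, 1992).

## 2. Background and preliminaries

### 2.1 Curators under continual observation

There are $n$ users, each with a record. We divide them into *epochs* of $N$ consecutive users, and group $P$ consecutive epochs into a *period*.

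A *curator* is a Boolean circuit of fan-in two, size $s$ (counting inputs) and depth $D\ge1$. Once per period, it maps its state, the period's records and fresh coins to a new state and a report.

We use privacy against adaptive inputs (Jain et al., 2023). An opponent chooses each period's records after seeing the earlier reports, and for one record it offers two candidates. The curator is $(\varepsilon,\delta)$-private if the opponent's views under the two candidates are $(\varepsilon,\delta)$-indistinguishable.

### 2.2 Computation with an honest majority

Let $t<N/2$, and let $\sigma\ge\log(8N)$ be a security parameter.

**Fact 2.1** (Robust sharing; Rabin and Ben-Or, 1989). *A string $x$ can be split in polynomial time into $N$ shares, each with a value part and a key part, so that:*

1. *Any $t$ value parts, together with all key parts, are independent of $x$.*
2. *Suppose an adversary alters $t$ value parts and $t$ key parts, and fixes the value parts before seeing the other key parts. Then polynomial-time reconstruction returns $x$, except with probability $2^{-\sigma}$.*

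Here a value part is a Shamir share with $N$ one-time authentication tags. It is accepted if $t+1$ key parts confirm it.

**Fact 2.2** (Rabin and Ben-Or, 1989; see Cramer et al., 2015). *Let $N$ parties have synchronous private channels and broadcast. Every randomized function of circuit size $S$ has a protocol with guaranteed output that is secure against $t$ active, rushing corruptions, with statistical error $2^{-\sigma}$. Its rounds and local computation are $\mathrm{poly}(N,S,\sigma)$, and it is universally composable (Canetti, 2001).*

## 3. Concurrent shuffling with corrupted users

A protocol specifies *batches*, which are intervals of users, and a quota for each user in each batch. A quota may be zero. The protocol uses $k$ shufflers if each user lies in at most $k$ batches.

> **Algorithm 1: Concurrent shuffling with corrupted users**
>
> For each user, in order of arrival:
> 1. The user receives its record and may consult everything released so far.
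> 2. It sends messages, within its quotas, to the open batches, and leaves.
> 3. Each batch that ends with this user publicly releases the multiset of its messages.
> 4. The server computes any report that is due from the released data.

An unbounded adversary corrupts a fixed set of at most $t$ users in each epoch. It chooses their messages and sees all that the server sees. The server has no secrets or coins. We assume that it relays the public data correctly, as anyone can check from the shufflers' outputs.

In the *ideal execution*, honest records go directly to the curator. After period $i$, a simulator supplies one record for each corrupted user and an order for the users of each epoch. It then receives report $i$. The server announces this report at the end of period $i+2$, using defaults if the simulator has not acted. In both executions, an environment chooses honest records adaptively, talks to the adversary or simulator, and sees the announced reports.

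**Definition 3.1.** A protocol *$\eta$-emulates* a curator if for every adversary there is a simulator such that no environment distinguishes the two executions with advantage greater than $\eta$.

**Theorem 3.2.** *There are a constant $C$ and a polynomial $\Lambda=\Lambda(N,\sigma)$ for which the following holds. Let $t<N/2$, $\eta\in(0,1/2)$ and $\sigma=\lceil C\log(ns/\eta)\rceil$. Consider a curator of size $s$ and depth $D$, whose period $P$ is a multiple of $\Lambda$ with $P\ge(D+1)\Lambda$.*

1. *A protocol with $19$ concurrent shufflers $\eta$-emulates this curator.*
2. *If $t\le\beta N$ for a constant $\beta<1/3$, then the work of each user, and of the server per epoch, is $\mathrm{poly}(s,\sigma)$.*

The proof builds a sequence of ideal resources. In each of them, the adversary chooses whatever is published for a corrupted user, and may do so after seeing what is published for honest users at that moment.

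### 3.1 Seats and escrow

Each user draws a uniform *name* $v\in\mathbb F_2^{\nu}$, where $\nu=N+2\sigma$. For each epoch $e$ and each $r\in\{0,1,2,3\}$, we open a batch over epochs $e,\dots,e+r$, with quota one in epoch $e$ and zero afterwards. A user's message to this batch is its name followed by a *note with delay $r$*.

At the end of epoch $e$, we scan the released names in lexicographic order and keep each one that is outside the span of its predecessors. The kept names occupy the first of the epoch's $N$ *seats*. Seats that no honest user occupies count as corrupted.

All users of an epoch speak before any of its names is released. So, except with probability $2^{-\sigma}$, each honest user has a seat and no other note carries its name. We assume this from now on.

An **escrow with delay $r$** takes $W$ bits from each honest user of epoch $e$. The data that is public at the end of epoch $e+r-1$ determines a selection of these bits for each seat. At the end of epoch $e+r$ the selected bits are published. Nothing else is disclosed.

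Algorithm 2 implements it with one more batch, over epochs $e,\dots,e+r$. This batch is divided into *pools*, a pool into $J$ *rows*, and a row into $K$ *bins*. Its messages are *items*, each consisting of the address of a bin and one bit.

> **Algorithm 2: Escrow with delay $r\in\{2,3\}$**
>
> **Parameters.** Let $I=[W]\times[\nu]$. Let $\mathbb F$ be a field of characteristic two and size $q\in[3N|I|,6N|I|)$, with distinct points $(\theta_i)_{i\in I}$. There is a pool for each $(u,y)\in\mathbb F^2$. For a large constant $C_1$, set
> $$M=6Nq,\quad K=24N^2M,\quad \ell=(q-1)|I|\log q,\quad \sigma'=\sigma+\lceil\log(8Nq^2)\rceil,$$
> $$J=C_1N^4(\ell+\sigma'),\quad \mu=JM/(2K),\quad g=\lceil(t+\tfrac23)\mu\rceil.$$
>
> **Deposit.** A user of epoch $e$, with name $v$ and bits $x_1,\dots,x_W$, does the following.
> 1. It draws polynomials $Z_{w,j}$ of degree less than $|I|$, uniformly subject to $\sum_j Z_{w,j}(\theta_{w,j})=0$ for each $w$.
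> 2. For each $(u,y)$, it splits $V(u,y)=\big(yx_wv_j+Z_{w,j}(u)\big)_{(w,j)\in I}$ into $q-1$ uniform additive shares, one for each pool $(u,y')$ with $y'\ne y$. Each pool thus gets a *payload* $X\in\mathbb F_2^{\ell}$.
> 3. In each row of each pool, it sends one item with a uniform bin and a uniform bit.
> 4. For each pool, let $\alpha\in\mathbb F_2^J$ be the bits it sent there. Its note with delay $r$ lists the bins, a uniform matrix $G\in\mathbb F_2^{(g+\ell)\times J}$, and the vector $G\alpha+(0^g,X)$.
>
> **Cover.** The seated names are linearly independent. So the server can compute $c_w\in\mathbb F_2^\nu$ such that $\langle c_w,v\rangle=1$ exactly when bit $w$ of seat $v$ is selected. Let $\Phi$ be the polynomial of degree less than $|I|$ with $\Phi(\theta_{w,j})=c_{w,j}$. Each user of epoch $e+r$ sends $M$ independent uniform items to each row of each pool $(u,\Phi(u))$.
>
> **Decode.** For each seat, the server recovers the payloads that it can. It assembles $V(u,\Phi(u))$ for $|I|$ values of $u$, and interpolates the polynomials $Q_{w,j}=x_wv_j\Phi+Z_{w,j}$. It publishes $\sum_jQ_{w,j}(\theta_{w,j})=x_w\langle c_w,v\rangle$.

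The cover of $t+1$ users buries a pool, whereas the cover of $t$ users does not. Honest users bury one pool for every $u$. To stop the decoding, the adversary must bury a second pool for almost every $u$, and its quotas are too small for that.

**Lemma 3.3.** *For $t<N/2$, Algorithm 2 realizes an escrow with error $2^{-\sigma}$ per epoch and cost $\mathrm{poly}(N,W,\sigma)$.*

### 3.2 Links

A **link at distance $r$** joins a seat $A$ of epoch $e$ to another seat $B$ of epoch $e+r$. When they speak, $A$ supplies $a\in\{0,1\}^L$ and $B$ supplies $b\in\{0,1\}^L$. If both are honest, $a\oplus b$ is published and nothing else is disclosed. Otherwise, the adversary learns the honest party's string and chooses the published value.

Disclosure to the adversary may occur at any time after epoch $e+r$ ends. The link has *lag $h$* if publication occurs by the end of epoch $e+r+h$. We always link all pairs of seats, so a user supplies one string for each seat at the other end.

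**Lemma 3.4.** *Given notes and an escrow with delay $2$, two more shufflers realize links at distances $0$ and $1$, with lag $2$. The error is $2^{-\sigma}$ per epoch and the cost is $\mathrm{poly}(N,L,\sigma)$.*

**Lemma 3.5.** *Given these links and an escrow with delay $3$, links at any distance $r$ can be realized with lag $3$ and error $rN^22^{-\sigma}$ per epoch, without more shufflers. If $t\le\beta N$ for a constant $\beta<1/3$, the cost is $\mathrm{poly}(N,L,r,\sigma)$.*

### 3.3 Proxies

A **proxy** lets a user keep computing after it has left. It is a circuit of fan-in two with $\lambda$ layers. Its wiring is public, while its gate tables are chosen in secret by a user of epoch $e$. Layer $i$ may read bits that are public at the end of epoch $e+1+2i$, and its designated outputs are published two epochs later. The adversary learns only these outputs, and none of them before its layer's inputs are fixed.

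**Lemma 3.6.** *Given an escrow with delay $3$ and links of lag $3$ at distances up to $2\lambda$, proxies can be realized with error $2^{-\sigma}$ per gate. The number of bits escrowed and linked is polynomial in the proxy's size, $N$ and $\sigma$.*

### 3.4 The emulation

Proxies can broadcast, and links give them one-time pads. The proxies of one epoch can therefore run the protocol of Fact 2.2. We form such a committee every $\Lambda$ epochs. It evaluates one layer of the curator on secret-shared bits and passes the results to the next committee. Appendix A.5 gives the details.

## 4. Lower bounds

A single shuffler cannot suffice, since even summation then has error $\tilde\Omega(n^{1/3})$ (Tenenbaum et al., 2023). We show that the honest majority is necessary too. The proof adapts the classical two-party impossibility for OR (Chor and Kushilevitz, 1991).

**Theorem 4.1.** *Let $N\ge2$ and $t\ge N/2$, and suppose there are at least three periods. Consider the curator that reports the OR of the first period's bits, and nothing else. No protocol $\frac1{25}$-emulates it, whatever the period, the quotas and the number of shufflers.*

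## 5. Applications

**Corollary 5.1.** *If the curator in Theorem 3.2 is $(\varepsilon,\delta)$-private, then the adversary's entire view is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-private with respect to each honest record. Every guarantee on the ideal reports holds for the real ones, with additional failure probability $\eta$.*

**Corollary 5.2.** *Let $\varepsilon,\delta,\alpha\in(0,1)$, and let $t\le\beta N$ for a constant $\beta<1/3$. There are polynomial-time $(\varepsilon,\delta)$-private protocols with $19$ shufflers that achieve the following with probability $1-\delta$.*

1. *Summation. At all times, the estimate of the sum of the honest bits has error at most $c+\mathrm{poly}(N,\log\frac{n}{\varepsilon\delta})/\varepsilon$, where $c$ is the number of corrupted users so far.*
2. *Selection. For records in $\{0,1\}^d$, the protocol uses three periods of $m=\mathrm{poly}(N,\log\frac d\delta,\frac1\alpha,\frac1\varepsilon)$ users each. It finds a coordinate whose count among the honest users of the first period is within $\alpha m+c$ of the maximum, where $c$ is the number of corrupted users in that period.*

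An error of order $c$ is unavoidable even with a trusted curator. For comparison, selection needs $\Omega(\sqrt d)$ users in one-round protocols that stay private when only a third of the users participate (Cheu and Ullman, 2021).

Short epochs suffice when users arrive in random order. If a fraction $\beta-\gamma$ of all users is corrupted, then by Hoeffding's inequality, $N=O(\gamma^{-2}\log(n/\delta))$ gives at most $\beta N$ corruptions in every epoch with probability $1-\delta$.

## 6. Concluding remarks

Concurrent shufflers can replace an arbitrary curator exactly when the honest users form a majority of each epoch. Several questions remain. Can polynomial cost be achieved up to the threshold of one half? What is the smallest number of shufflers that gives guaranteed output? Can the costs be made practical for specific curators?

## A. Missing proofs from Section 3

For each resource we check two things. First, the values published for honest seats are correct. Second, at every moment, the distribution of the adversary's view depends on honest inputs only through what the resource has disclosed so far. The simulator then samples each new part of the view from its conditional distribution, and runs the public decoding to obtain the values of corrupted seats.

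The simulator chooses the honest names, so it knows who sits where. Each construction uses fresh coins, so we may replace the constructions by their ideal resources one at a time.

### A.1 Proof of Lemma 3.3

The honest items and matrices appear only in the item batch and in the notes with delay $r$. These are released together, after the adversary's last message to either. We may therefore fix the honest inputs, the names, $\Phi$ and the adversary's messages, and take probabilities over the honest coins of Algorithm 2.

Note that $\mu=J/(48N^2)$. For large $C_1$ we have $\mu/6\ge\ell+\sigma'+1$. Also, by Hoeffding's inequality, a sum of $J$ independent indicators deviates from its mean by $\mu/12$ with probability at most $2^{-\sigma'}$.

**Correctness.** Call the pools $(u,\Phi(u))$ *covered*. Call a pool *jammed* if it contains more than $(t+\frac13)JM$ adversarial items. The quotas are $q^2J$ in epoch $e$, $qJM$ in epoch $e+r$, and zero in between. So the adversary sends at most
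$$t(q^2J+qJM)=qJM\cdot t\left(1+\tfrac1{6N}\right)\le qJM\left(t+\tfrac16\right)$$
items. Since $6t+2\le3N$, the number of jammed pools is at most
$$q\cdot\frac{6t+1}{6t+2}\le q-\frac q{3N}\le q-|I|.$$
Hence at least $|I|$ values of $u$ have no jammed pool.

Fix an honest depositor and a pool that is neither covered nor jammed. Call a row *erased* if the depositor's bin contains an item with the opposite bit. In every other row, the server reads the depositor's bit from the bin listed in the note.

Condition on all other items. The rows are then independent, and each other item erases its row with probability $1/(2K)$. The expected number of erased rows is thus at most
$$\frac{(t+\frac13)JM+NJ}{2K}\le\left(t+\tfrac5{12}\right)\mu.$$
Except with probability $2^{-\sigma'}$, at most $(t+\frac12)\mu\le g-\sigma'$ rows are erased.

The matrix $G$ is independent of the erasures. So its first $g$ rows, restricted to the erased coordinates, have full column rank except with probability $2^{-\sigma'}$. The server then solves for $\alpha$ and obtains $X$. It accepts only unique solutions, so it never obtains a wrong payload for an honest seat, even in a jammed pool.

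The shares of $V(u,\Phi(u))$ all lie in uncovered pools. The server therefore recovers this vector for at least $|I|$ values of $u$, which determines the polynomials $Q_{w,j}$.

**Secrecy.** Fix an honest depositor and a covered pool. Call a row *hidden* if the depositor's bin contains exactly one other honest item, and that item is a cover item with the opposite bit.

Let $h$ be the number of honest users in epoch $e+r$, so $t+1\le h\le N$. A row has $hM$ cover items and at most $2NM$ honest items in all. The expected number of hidden rows is therefore at least
$$J\cdot\frac{hM}{2K}\left(1-\frac{2NM}K\right)=\mu h\left(1-\frac1{12N}\right)\ge\left(t+\tfrac{11}{12}\right)\mu.$$
Rows are independent. Except with probability $2^{-\sigma'}$, at least $(t+\frac56)\mu\ge g+\ell+\sigma'$ rows are hidden. Except with a further probability $2^{-\sigma'}$, the corresponding columns of $G$ have rank $g+\ell$.

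Exchanging the two honest bits in a hidden row's bin preserves both the probability of the outcome and the released items. Different depositors use different bins in their hidden rows. So, given the released items, the bins, the matrices and all other bits, the depositors' bits in hidden rows are independent and uniform. It follows that the vectors $G\alpha+(0^g,X)$ of all covered pools are jointly uniform, whatever their payloads.

It remains to consider the uncovered payloads. For $y\ne\Phi(u)$, one share of $V(u,y)$ lies in a covered pool, so its other shares are uniform. The shares of the vectors $V(u,\Phi(u))$ reveal only the polynomials $Q_{w,j}$. These are uniform subject to $\sum_jQ_{w,j}(\theta_{w,j})=x_w\langle c_w,v\rangle$, which depends only on the selected bits. The simulator can therefore run the honest code with the unselected bits set to zero.

A union bound over the $Nq^2$ pairs of a depositor and a pool completes the proof. ∎

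### A.2 Proof of Lemma 3.4

For each $e$, open a batch over epochs $e$ and $e+1$, with $J'=C_2N(L+\sigma)$ rows of $K'=8N$ bins. Each user sends one uniform item per row. It lists its bins in the note that is released at the end of epoch $e+1$. The adversary's items and lists are thus independent of the honest ones. This batch serves the links from epoch $e$ to epochs $e$ and $e+1$.

A row is *clean* for seats $A,B$ if it has a bin that is listed by exactly these two seats and contains exactly two items, with different bits. Each item serves at most one pair in this way.

Let $A,B$ be honest, and condition on all other items and lists. These touch at most $4NJ'$ bins in total. A row is clean if $A$ and $B$ choose the same untouched bin and different bits. So the expected number of clean rows is at least
$$\frac{K'J'-4NJ'}{2K'^2}=\frac{J'}{32N}.$$
By Chernoff's bound, for large $C_2$, every honest pair has at least $L$ clean rows except with total probability $2^{-\sigma}$.

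Let $\alpha_j$ and $\alpha'_j$ be the bits that $A$ and $B$ sent in row $j$. User $A$ escrows $a_l\oplus\alpha_j$ for all $l$ and $j$, with delay $2$. Likewise $B$ escrows $b_l\oplus\alpha'_j$. The clean rows are public at the end of epoch $e+1$, in time for both selections.

Let $j_l$ be the $l$-th clean row of the pair. We select $a_l\oplus\alpha_{j_l}$ and $b_l\oplus\alpha'_{j_l}$, whose sum is $a_l\oplus b_l\oplus1$. If there are fewer than $L$ clean rows, we select nothing and publish zero.

For an honest pair, exchanging the two bits of a clean bin changes neither the released items nor the lists. So $\alpha_{j_l}$ is uniform given these, and it is used for no other purpose. The two published bits are therefore uniform subject to their sum. For a pair with a corrupted seat, the simulator knows the honest string, and the items involved serve no honest pair. ∎

### A.3 Proof of Lemma 3.5

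**Any $t<N/2$.** We use induction on $r\ge2$. Let $A$ be in epoch $e$ and $B$ in epoch $e+r$. Call the seats of epoch $e+r-1$ the *helpers*.

User $A$ splits $a$ into robust shares $a_1,\dots,a_N$. User $B$ draws uniform pads $b_1,\dots,b_N$. Helper $h$ draws a uniform pad $p_h$ for this pair. A link at distance $r-1$ publishes $a_h\oplus p_h$, and a link at distance $1$ publishes $p_h\oplus b_h$. Their sum $z_h$ is public by the end of epoch $e+r+2$.

User $B$ escrows, with delay $3$, the full table of the function
$$z\mapsto \mathrm{Reconstruct}(z_1\oplus b_1,\dots,z_N\oplus b_N)\oplus b.$$
We select the entry at the public value of $z$.

Suppose $A$ and $B$ are honest. The values published for honest helpers are uniform. So the adversary sees and alters at most $t$ shares of $a$. By Fact 2.1 it learns nothing from them, and the selected entry is $a\oplus b$ except with probability $2^{-\sigma}$. If an endpoint is corrupted, the resource discloses the other endpoint's string, and there is nothing more to hide.

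**The case $t\le\beta N$.** Let $u=N-3t$, and use a field of size $2^f\in(N,2N]$. Split $a$ into blocks of $u$ symbols. For each block, $A$ draws a polynomial of degree less than $t+u$ whose top $u$ coefficients are the block and whose other coefficients are uniform. The share $a_h$ consists of the evaluations at the $h$-th field element. User $B$ shares $b$ in the same way.

The helpers are now the seats of epoch $e+\lfloor r/2\rfloor$. As before, two shorter links publish $a_h\oplus p_h$ and $p_h\oplus b_h$. Their sums form Reed–Solomon codewords of dimension $N-2t$ with at most $t$ errors. The server decodes them and obtains $a\oplus b$, with no added lag.

The adversary sees $t$ evaluations of each of $A$'s polynomials, which are uniform. It also sees the sums of $A$'s and $B$'s polynomials. These are uniform subject to $a\oplus b$, independently of $A$'s polynomials. The rest of its view is uniform or determined by these values.

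Each shorter link carries shares for $N$ pairs, so its length is at most
$$Nf\lceil L/(uf)\rceil\le L/(1-3\beta)+Nf.$$
After $\lceil\log r\rceil$ levels we have $r$ families of links at distance one, each of length $(L+Nf)\,r^{O(1)}$. ∎

### A.4 Proof of Lemma 3.6

We first extend the escrow. Suppose a user of epoch $e$ holds a bit whose selection is determined at the end of epoch $\tau\ge e+3$.

The user shares the bit robustly. It supplies the value parts to links with the seats of epoch $\tau-2$, and the key parts to links with the seats of epoch $\tau-1$. Each of these helpers supplies a uniform pad to its link, and escrows that pad with delay $3$. The pads are selected exactly when the bit is.

If the bit is not selected, the adversary sees at most $t$ value parts and learns nothing. If it is selected, all value parts are fixed by the end of epoch $\tau+1$. The honest key parts stay hidden until the end of epoch $\tau+2$. By Fact 2.1, the server then reconstructs the bit, except with probability $2^{-\sigma}$.

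To build a proxy, the user gives each wire a mask. The mask is zero for public inputs and designated outputs, and is uniform otherwise. For a gate $f$ with input masks $m_1,m_2$ and output mask $m$, the user deposits the four bits
$$f(z_1\oplus m_1,\,z_2\oplus m_2)\oplus m,\qquad z_1,z_2\in\{0,1\}.$$
For a gate in layer $i$ we take $\tau=e+1+2i$, and select the one entry indexed by the gate's masked inputs.

By induction on the layers, the published bits are the masked wire values. Each mask is independent of the masks published before it and of its own wire's value. So all published bits other than the designated outputs are independent and uniform. ∎

### A.5 Proof of Theorem 3.2

**Channels.** A proxy broadcasts by designating an output. For a private channel, seats $A$ and $B$ supply uniform pads $a$ and $b$ to a link. To send $x$, the proxy of $A$ outputs $x\oplus a$. The link makes $x\oplus b$ public, and the proxy of $B$ removes $b$. Between honest seats this discloses nothing.

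A user's coins and pads are built into its gate tables, and its seat number is a public input. We schedule each round of a protocol after the previous round has been published. This gives the network of Fact 2.2, with a rushing adversary.

**One gate.** A *committee* consists of the $N$ proxies of one epoch. It *holds* a bit if each honest member has its share of a robust sharing of the bit. To evaluate a gate of the curator, the committee uses Fact 2.2 to compute the following function.

1. Reconstruct the gate's inputs from the supplied shares and apply the gate. For a coin gate, draw a uniform bit.
2. Split the result into robust shares $y_1,\dots,y_N$.
3. Split each $y_j$ into robust shares $y_{j,1},\dots,y_{j,N}$, and give $(y_{j,i})_j$ to member $i$.

Member $i$ then sends $y_{j,i}$ to member $j$ of the next committee, who reconstructs $y_j$. To announce a bit, the function instead gives it to all members. They broadcast it, and the server takes the majority.

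A member's work for one gate is a circuit of size at most $\lambda=\mathrm{poly}(N,\sigma)$. Different gates run in parallel, so a proxy needs $\lambda$ layers however many gates it handles. Set $\Lambda=2\lambda+3$.

**Schedule.** Committee $j$ sits in epoch $j\Lambda+1$, and finishes by the end of epoch $(j+1)\Lambda+1$. Each user of the preceding $\Lambda$ epochs shares the bits of its record robustly. It supplies the shares to links with the committee's members, who supply uniform pads. The committee *loads* each such bit by applying one identity gate to it. Identity gates also carry forward all bits that are needed later.

Let $\kappa=P/\Lambda\ge D+1$. The records of period $i$ have all been loaded once committee $i\kappa$ finishes. Committees $i\kappa+1,\dots,i\kappa+D$ evaluate the curator, one layer each. Committee $i\kappa+D+1$ announces the report. The new state is ready in time for the next period, and the report is public by the end of epoch $(i+1)P+\Lambda+1\le(i+2)P$.

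**Simulation.** Replace the proxies, links and gate protocols by their ideal versions. Consider a bit that is part of an honest record or the output of a gate. The adversary sees the shares $y_j$ of at most $t$ corrupted recipients. For every other $y_j$, it sees at most $t$ sub-shares.

By Fact 2.1, this view is independent of the bit. Moreover, every later reconstruction of an honest member's $y_j$, or of the bit itself, is correct except with probability $2^{-\sigma}$. The simulator therefore shows the adversary sharings of zero.

For a bit of a corrupted seat's record, the simulator knows all $N$ shares that enter the loading gate, since the adversary determines them. It reconstructs the bit. It submits the resulting records and the order of the seats to the ideal curator, receives the report, and uses it as the output of the announcing gates. If no reconstruction fails, the committees compute exactly the curator's circuit on these records, with uniform coins.

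There are $\mathrm{poly}(n,s,\sigma)$ error terms of size $2^{-\sigma}$. For large $C$ their sum is at most $\eta$.

**Shufflers and cost.** A batch that spans $m$ epochs and is started in every epoch needs $m$ shufflers. The notes thus need $1+2+3+4$, the two escrows need $3+4$, and Lemma 3.4 needs $2$. The total is $19$. All uses of a resource in one epoch are served together, by concatenation.

Finally, let $t\le\beta N$, and recall that $N,\Lambda\le s$. A committee handles $O(s)$ gates, so the proxies have size $\mathrm{poly}(s,\sigma)$. Lemma 3.6 then determines the long links and the escrow with delay $3$. Lemma 3.5 determines the short links, Lemma 3.4 the escrow with delay $2$, and Lemma 3.3 the item batches. No step changes the parameters of an earlier one, and each has polynomial overhead. ∎

## B. Missing proofs from Section 4

**Proof of Theorem 4.1.** Suppose a protocol $\eta$-emulates the curator, with $\eta=1/25$. Split each epoch into two nonempty sets of size at most $t$. Alice runs the first sets with all records equal to $a$, and Bob runs the second sets with all records equal to $b$. When a batch closes, they exchange the multisets that their users sent to it.

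This is a two-party protocol with private coins. Let $\pi_{ab}$ be the distribution of its transcript. The transcript determines the report, which equals $a\vee b$ with probability at least $1-\eta$. Hence $d_{TV}(\pi_{00},\pi_{11})\ge1-2\eta$.

Consider the adversary that corrupts Alice's users and runs them honestly with $a=1$. It can compute the transcript. When $b=0$, the ideal report must be $1$ with probability at least $1-2\eta$, so the simulator submits a $1$ with at least that probability. Its actions until then do not depend on $b$. Whenever it submits a $1$, the report does not depend on $b$ either.

The two ideal views are thus within $2\eta$, which gives $d_{TV}(\pi_{10},\pi_{11})\le4\eta$. By symmetry and the triangle inequality, $d_{TV}(\pi_{10},\pi_{01})\le8\eta$.

Let $H$ be the Hellinger distance, which satisfies $H^2\le d_{TV}\le\sqrt2H$. Every two-party protocol with private coins has $H(\pi_{00},\pi_{11})=H(\pi_{10},\pi_{01})$ (Bar-Yossef et al., 2004). It follows that $1-2\eta\le4\sqrt\eta$, which is false for $\eta=1/25$. ∎

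## C. Missing proofs from Section 5

**Proof of Corollary 5.1.** The simulator and the environment together form an adaptive opponent of the curator. Their ideal views under the two candidate records are therefore $(\varepsilon,\delta)$-indistinguishable. Each real view is within $\eta$ of its ideal counterpart, which adds $(1+e^\varepsilon)\eta$ to $\delta$. The claim about the reports is immediate from Definition 3.1. ∎

**Proof of Corollary 5.2.** For summation, the curator runs the binary tree mechanism on the period sums. For selection, it reports the largest noisy count. Both use discrete Laplace noise, sampled within total statistical error $\delta/8$, so both are $(\varepsilon,\delta/2)$-private. We apply Corollary 5.1 with $\eta=\delta/8$.

Both circuits have polynomial size, and depth polylogarithmic in $n$, $d$, $1/\varepsilon$ and $1/\delta$. So the condition $P\ge(D+1)\Lambda$ can be met with $P$ polynomial in $N$ and these logarithms.

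For summation, the latest report omits at most $3NP$ users, and the noise is $\mathrm{polylog}(n/\delta)/\varepsilon$. For selection, the noise is $O(\log(d/\delta)/\varepsilon)$, and we increase $P$ until it is at most $\alpha m/2$. In both cases, the corrupted records add between $0$ and $c$ to each count. ∎
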